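\documentclass[DIV12]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\calH}{\mathcal{H}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\unsat}{\mathrm{Unsat}}
\newcommand{\Preach}{P_{\mathrm{reach}}}
\newcommand{\Goal}{\mathrm{Goal}}
\newcommand{\Next}{\mathrm{Succ}}
\newcommand{\Col}{\mathrm{Col}}
\newcommand{\Bit}{\mathrm{Bit}}
\newcommand{\kp}{k_{\mathrm{P}}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Removing Cycles from Datalog Provenance:\\ Reachability, Treewidth, and Negation}
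\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of replacing cyclic provenance circuits (cycluits) by acyclic
ones on instances of given treewidth. For the fixed reachability query and all
$2\leq k\leq n\leq m\leq nk$, we give instances with at most $n$ elements, at
most $m$ facts, and treewidth at most~$k$, on which monotone provenance circuits
need size $mk/(\log n)^{O(1)}$, while cycluits of size $O(m)$ exist. This is tight
up to the polylogarithmic factor when $k=n$ or $m=nk$. In particular, the
monotone circuit complexity of $s$--$t$ connectivity is cubic up to such a factor.
When the program varies, we show that monadic Datalog on paths has no monotone
provenance circuits of size $|P|^{O(1)}|I|^{2-\delta}$, for any $\delta>0$. If the
circuits may use negation, however, size $O(|P|^2|I|\log^3(|P||I|))$ suffices for
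clique-frontier-guarded Datalog, for bounded body size and treewidth.
\end{abstract}

\section{Introduction}

The \emph{provenance} of a query on a database is the Boolean function telling
which subsets of the facts make the query true. It is commonly stored as a
circuit. For positive queries, the standard constructions give \emph{monotone}
circuits, which one can hope to reuse over other semirings, e.g., to compute
costs instead of truth values~\cite{dmrt,fkr}.

Recursive queries have been handled in two ways. One is to unroll the fixpoint,
with a copy of the grounded program for each iteration~\cite{dmrt}. The other is
to let the circuit have cycles. Amarilli, Bourhis, Monet, and
Senellart~\cite{abms} call such circuits \emph{cycluits}. They prove that a
clique-frontier-guarded Datalog (CFG-Datalog) program~$P$ of bounded body size has
a provenance cycluit of size $O(|P|\cdot|I|)$ on every instance~$I$ of bounded
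treewidth. Their cycles arise because a two-way automaton can revisit a node.
This explains why the construction is cyclic, but does not tell us whether the
provenance itself needs cycles.

We therefore ask: \emph{What does it cost to make provenance acyclic, in terms of
the treewidth of the instance and the size of the program?} The answer was not
known even for reachability, the simplest recursive query. Indeed, we know of no
earlier lower bound on the monotone circuit size of $s$--$t$ connectivity that is
superlinear in the number of edges.

\paragraph{Contributions.}
Our first and main contribution is a lower bound for reachability
(Theorem~\ref{thm:reach}). On suitable instances with at most $n$ elements and
treewidth at most~$k$, monotone circuits must be larger than cycluits by a factor
$k/(\log n)^{O(1)}$. This holds at every density, and already for undirected
graphs. It follows that two classical constructions have optimal worst-case size
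among monotone circuits, up to factors polylogarithmic in~$n$: Bellman--Ford
iteration, of size $O(nm)$ for $m$ facts, and vertex elimination, of size
$O(nk^2)$. On the complete graph, we get a lower bound of $n^3/(\log n)^{O(1)}$ for
monotone circuits deciding $s$--$t$ connectivity, and for $(\min,+)$ circuits
computing a single distance (Corollary~\ref{cor:stconn}).

Our second contribution concerns the dependence on the program. For regular path
queries on treelike instances, acyclicity only costs a factor polynomial in the
query. We show that this fails when rules may have two recursive atoms. For every
$\epsilon>0$, there are paths~$I$ and monadic programs of size at most
$|I|^\epsilon$ and constant body size whose monotone provenance circuits need size
$|I|^{2-\epsilon}$ (Theorem~\ref{thm:paths}).

Our third contribution is that this blowup can be avoided by using negation. A
stratified cycluit of size~$N$ and treewidth~$w$ has an equivalent non-monotone
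circuit of size $O(Nw\log^3N)$ (Theorem~\ref{thm:negation}). Hence, if we want
provenance on treelike instances that is polynomial in the program and nearly
linear in the data, we can give up cycles or give up negation, but not both.

The two lower bounds share one tool (Theorem~\ref{thm:annot}), which we obtain by
adapting the sunflower proofs of lifting theorems. It associates to each gate of a
monotone circuit a small set of elements that the gate deals with. These sets do
not depend on the input, so we can choose a hard input after seeing them.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:existing} reviews
earlier work. Section~\ref{sec:annot} states our tool, which we apply to
reachability in Section~\ref{sec:reach} and to monadic Datalog in
Section~\ref{sec:paths}. Section~\ref{sec:negation} gives the upper bound with
negation. The tool is proved in Section~\ref{sec:proof}.

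\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$, and take logarithms in base~2.

\paragraph{Instances and programs.}
An \emph{instance} $I$ is a finite set of facts over a fixed signature, and $|I|$
is its number of facts. Its \emph{treewidth} is that of the graph joining any two
elements that share a fact. We use the usual semantics of Datalog~\cite{ahv},
with a nullary predicate $\Goal$. A program is \emph{monadic} if its other
intensional predicates are unary. As in~\cite{abms}, its \emph{body size} is the
largest number of atoms in a rule body times the largest arity. Monadic programs
belong to CFG-Datalog, whose full definition we will not need.

\begin{example}
The \emph{reachability program} $\Preach$ is
\[
T(x)\leftarrow A(x),\qquad T(y)\leftarrow T(x),R(x,y),\qquad
\Goal()\leftarrow T(y),B(y).
\]
It tests whether some $R$-path, possibly empty, leads from an $A$-element to a
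$B$-element.
\end{example}

\paragraph{Cycluits and circuits.}
A \emph{cycluit} is a directed graph of input, AND, OR, and NOT gates, with a
distinguished output gate. Its \emph{size} is the number of gates plus the number
of wires, and its treewidth is that of the underlying graph. It is
\emph{monotone} if it has no NOT gate, and is then evaluated as a least fixpoint.
It is \emph{stratified} if no NOT gate lies on a cycle. We then evaluate its
strongly connected components in topological order, each as a least fixpoint. A
\emph{circuit} is an acyclic cycluit.

A \emph{binary circuit} is a monotone circuit in which every gate is an input, a
constant, or an AND or OR of two gates. Several input gates may carry the same
variable. A monotone circuit of size~$S$ has an equivalent binary circuit with at
most~$S$ gates.

\paragraph{Provenance.}
The \emph{provenance} of~$P$ on~$I$ has one variable per fact of~$I$. It is true on
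a valuation iff the facts set to~1 form an instance that satisfies~$P$. A
\emph{provenance circuit} (or cycluit) is one that computes this function.

\section{Approaches for Removing Cycles}
\label{sec:existing}

We first recall how acyclic provenance can be built, and then the lower bounds
that come closest to ours.

\subsection{Upper Bounds}

For reachability, there are two classical constructions (see, e.g.,
\cite{tarjan,fkr}).

\begin{proposition}
\label{prp:upper}
On an instance with $n$ elements, $m$ facts, and treewidth at most $k\geq1$, the
program $\Preach$ has a monotone provenance cycluit of size $O(m)$, and a monotone
provenance circuit of size $O(\min(nm,nk^2))$.
\end{proposition}

\begin{proof}
The grounded program is a cycluit of size $O(m)$. Unrolling it $n$ times gives the
Bellman--Ford circuit. For the last bound, see $A$-facts as edges from a
source~$s$, and $B$-facts as edges to a sink~$t$. We can eliminate the elements one
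by one, each time joining the remaining neighbors, so that each eliminated
element~$v$ has at most $k$ neighbors besides $s$ and~$t$. For each pair $u,u'$ of
neighbors of~$v$, we replace the gate $e_{uu'}$ for the edge $(u,u')$ by
$e_{uu'}\lor(e_{uv}\land e_{vu'})$. The output is~$e_{st}$.
\end{proof}

Applying elimination to the product of the instance with a word automaton gives
monotone circuits of size $O(|Q|^3k^2n)$ for any Boolean two-way regular path
query~$Q$. More expressive queries also have circuits of size linear in a treelike
instance~\cite{abs}, but with a much worse dependence on the query. Likewise, the
conference version~\cite{abmsconf} of~\cite{abms} removes cycles from any
stratified cycluit, at a cost exponential in a polynomial of its treewidth. For
provenance cycluits, this is exponential in a polynomial of~$|P|$.

\subsection{Lower Bounds}

Rivest~\cite{rivest} and Riedel and Bruck~\cite{rb} showed that cycles can save a
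constant fraction of the gates. Heath~\cite{heath} simulates random access machines
by cyclic circuits, using the fact that cycles allow subcircuits to run in an
order that depends on the input. Our hard inputs exploit the same phenomenon.

For connectivity, Karchmer and Wigderson~\cite{kw} determined the monotone
\emph{depth}. Fan, Koutris, and Roy~\cite{fkr} derive from this depth and formula
lower bounds for Datalog provenance. Cubic bounds on monotone \emph{size} are known
for Boolean matrix product~\cite{paterson,mg}, hence for all-pairs reachability,
but they rely on having many outputs; see Jukna~\cite{jukna} for the
single-pair problem. The optimality of Bellman--Ford has been proved in more
restricted models, namely, switching networks over semirings~\cite{js} and fixed
sequences of edge relaxations. For the latter, Eppstein~\cite{eppstein} obtains
$\Omega(n^3)$ on complete graphs and $\Omega(mn/\log n)$ at all densities, because
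the sequence must contain the edges of every path in order.

A monotone circuit need not work by relaxations: it may compute shortcuts, or
functions with no meaning in terms of paths. Our goal is to recover enough
structure in an arbitrary monotone circuit to argue about the order of its gates.

\section{Annotated Circuits}
\label{sec:annot}

As is usual in lifting theorems~\cite{rm,ggks}, we present our monotone functions
as unsatisfiability problems.

\begin{definition}
Let $V$ be a finite set of Boolean \emph{unknowns}. A \emph{constraint} is a
Boolean function of at most three distinct unknowns, and a \emph{system}~$\calH$ is
a set of constraints. The monotone function $\unsat(\calH)$ has one variable per
constraint, and is true iff the constraints whose variables are set to~1 are
jointly unsatisfiable.

The \emph{blow-up} $\calH^\mu$ is the system on $V\times[\mu]$ obtained by
replacing, in each constraint and in all possible ways, each unknown~$v$ by one of
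its copies $(v,i)$.
\end{definition}

\begin{definition}
\label{def:annot}
An \emph{annotated circuit} for~$\calH$ is a binary circuit computing
$\unsat(\calH)$, with a function $\psi_g\colon\{0,1\}^V\to\{0,1\}$ for each gate~$g$,
such that:
\begin{compactenum}[(i)]
\item if $g$ is an input for the constraint~$\gamma$ then $\gamma\leq\psi_g$, and if
$g$ is the constant~1 then $\psi_g=1$;
\item if $g=g_1\circ g_2$ with ${\circ}\in\{\land,\lor\}$, then
$\psi_{g_1}\circ\psi_{g_2}\leq\psi_g$;
\item if $g$ is the output, then $\psi_g=0$.
\end{compactenum}
The \emph{support} $A_g\subseteq V$ of~$g$ is the set of unknowns on which at least
one of $\psi_g$, $\psi_{g_1}$, $\psi_{g_2}$ depends (only $\psi_g$ is considered
for inputs and constants).
\end{definition}

Intuitively, whenever $g$ is true, the selected constraints imply~$\psi_g$. An
annotated circuit is thus a single proof from which a refutation of every
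unsatisfiable subsystem can be extracted.

\begin{example}
\label{exa:graph}
The \emph{system of an undirected graph} has the vertices as unknowns. It has the
constraints $v=1$ and $v=0$ for each vertex~$v$, and $u=v$ for each edge $\{u,v\}$.
Consider the instance with facts $A(v)$ and $B(v)$ for each vertex, and $R(u,v)$ and
$R(v,u)$ for each edge. The provenance of $\Preach$ on it becomes the function
$\unsat$ of this system once we identify the variables $R(u,v)$ and $R(v,u)$.

In the Bellman--Ford circuit, we can annotate each input by its constraint, each
gate that certifies that $v$ is reachable by the function~$v$, and the final gates
by~0. All supports then have size at most~2.
\end{example}

Our main technical result says that \emph{every} monotone circuit for a blow-up
yields an annotated circuit whose supports are just as small on average.

\begin{theorem}
\label{thm:annot}
There is an integer constant $c$ such that the following holds for all integers
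$p\geq1$, $L\geq4$, and $\mu\geq(cL^2)^p$. Let $\calH$ be a system on~$V$ with
$\mu|V|\leq2^L$. If $\unsat(\calH^\mu)$ has a binary circuit with $S\leq2^L$ gates,
then $\calH$ has an annotated circuit with $\sum_g|A_g|^p\leq S$.
\end{theorem}

We prove this in Section~\ref{sec:proof}, and first present its consequences.

\section{Reachability on Instances of Given Treewidth}
\label{sec:reach}

This section proves our main result.

\begin{theorem}
\label{thm:reach}
For all integers $2\leq k\leq n\leq m\leq nk$, there is an instance with at most $n$
elements, at most $m$ facts, and treewidth at most~$k$, on which every monotone
provenance circuit for $\Preach$ has size $\Omega(mk/\log^{54}n)$. The relation~$R$
of this instance is symmetric, and the bound still holds when the variables
$R(u,v)$ and $R(v,u)$ are identified.
\end{theorem}

The implied constant is absolute, and we have not optimized the exponent~54. For
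$k=n$ and for $m=nk$, the bound matches Proposition~\ref{prp:upper} up to the
polylogarithmic factor.

The idea is that a circuit has two ways to make progress on a path. It can create
a shortcut, which takes a gate whose support holds three nearby vertices of the
path. Or it can advance from an end of the path, which takes gates holding pairs
of nearby vertices, in the right order. If the circuit is small, we will find a
path on which it can do neither.

\paragraph{The graphs.}
For $1\leq a\leq b$, let $D_{a,b}$ be the following de Bruijn graph on $\{0,1\}^b$.
Two distinct strings are adjacent if the last $b-a$ bits of one are the first $b-a$
bits of the other. This graph has at most $2^{a+b}$ edges, and is complete when
$a=b$. Let $\calD_{a,b,r}$ be the system (Example~\ref{exa:graph}) of the disjoint
union of $r$ copies of~$D_{a,b}$.

\begin{proposition}
\label{prp:reach}
For $b\geq500$, $1\leq a\leq b$, and $r\geq1$, every annotated circuit for
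$\calD_{a,b,r}$ satisfies $\sum_g|A_g|^4>r\,2^{a+2b}/b^6$.
\end{proposition}

To prove this, let $\Phi=2^{a+2b}/b^6$, and fix an annotated circuit with
$\sum_g|A_g|^4\leq r\Phi$. By averaging, there is a copy of~$D_{a,b}$ such that the
intersections $A'_g$ of the supports with this copy satisfy
$\sum_g|A'_g|^4\leq\Phi$. We work in this copy from now on.

Let $E=\lceil2^b/b^3\rceil$, and order the gates topologically. The numbers
$|A'_g|^2$ are each at most $\sqrt\Phi$, and their sum is at most~$\Phi$. We can
therefore cut the order into $E$ consecutive and possibly empty \emph{epochs},
numbered $1,\ldots,E$ starting from the inputs, so that for every~$e$ we have
\begin{equation}
\label{eq:epoch}
\sum_{g\text{ in epoch }e}|A'_g|^2\ \leq\ \Phi/E+\sqrt\Phi\ \leq\ 2\cdot2^{a+b}/b^3 .
\end{equation}
Let $\ell=6bE$, and split the set $[\ell]$ of \emph{positions} into $2E$ consecutive
\emph{segments} of length~$3b$. The segments numbered $e$ and $2E+1-e$ are
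\emph{assigned} to epoch~$e$. The \emph{zone} $Z_e$ consists of these two segments
and all positions between them, so that $[\ell]=Z_1\supseteq\cdots\supseteq Z_E$.

\begin{definition}
A simple path $v_1,\ldots,v_\ell$ in~$D_{a,b}$ is \emph{elusive} if:
\begin{compactenum}[(a)]
\item no support contains $v_i,v_j,v_l$ for positions $i<j<l$ with $b<l-i<3b$;
\item for every $e$, no support of a gate of epoch~$e$ contains $v_i,v_j$ for
positions $i<j$ that lie in the same segment assigned to~$e$.
\end{compactenum}
\end{definition}

The next two lemmas contradict each other, which proves
Proposition~\ref{prp:reach}.

\begin{lemma}
There is an elusive path.
\end{lemma}

\begin{proof}
We use the following form of the Lov\'asz local lemma (\cite[Lemma~5.1.1]{as}, with
weights equal to twice the probabilities). Consider finitely many bad events, each
determined by a set of independent random bits. Suppose that, for each bad event,
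the bad events sharing a bit with it, itself included, have total probability at
most~$1/4$. Then some outcome avoids all bad events.

Draw a uniformly random bit string, and let $v_i$ consist of its bits
$a(i-1)+1,\ldots,a(i-1)+b$. If the $v_i$ are distinct, they form a simple path
in~$D_{a,b}$. There are three kinds of bad events.

\begin{itemize}
\item For positions $i<j$, the event $v_i=v_j$. It requires each of the $b$ bits
of~$v_j$ to equal an earlier bit of the string, so it has probability~$2^{-b}$.
\item For positions $i<j<l$ as in~(a), the event that some support contains
$v_i,v_j,v_l$. Together, these vertices cover
\[b+\min(b,a(j-i))+\min(b,a(l-j))\]
bits of the string. This is at least $a+2b$: if one minimum is~$b$, the other is at
least~$a$, and otherwise they sum to $a(l-i)\geq a(b+1)\geq a+b$. Thus
$(v_i,v_j,v_l)$ takes any given value with probability at most $2^{-a-2b}$. At most
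$\sum_g|A'_g|^3\leq\Phi$ values are bad, so the event has probability at
most~$b^{-6}$.
\item For positions $i<j$ in a segment assigned to~$e$, the event that the support
of some gate of epoch~$e$ contains $v_i,v_j$. These vertices cover at least $a+b$
bits. By~\eqref{eq:epoch}, the event has probability at most~$2/b^3$.
\end{itemize}

As $\ell\leq12\cdot2^b/b^2$, the events involving a given position have total
probability at most
\[\ell\,2^{-b}+(6b)^2\,b^{-6}+3b\cdot2/b^3\ \leq\ 19/b^2 .\]
The vertices $v_i$ and $v_j$ share no bit when $|i-j|\geq b$. Hence, each event only
shares bits with events that involve one of fewer than $6b$ positions. These have
total probability at most $114/b\leq1/4$, so the local lemma applies.
\end{proof}

\begin{lemma}
There is no elusive path.
\end{lemma}

\begin{proof}
Suppose that $v_1,\ldots,v_\ell$ is elusive. Let $x$ be the input that selects
exactly the constraints
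\[v_1=1,\quad v_1=v_2,\quad\ldots,\quad v_{\ell-1}=v_\ell,\quad v_\ell=0 .\]
The circuit accepts~$x$. For $0\leq j\leq\ell$, let $z_j$ be the assignment that sets
$v_1,\ldots,v_j$ to~1 and all other unknowns to~0. Each selected constraint is
violated by exactly one~$z_j$.

A \emph{window} is a set $W=\{i,\ldots,i+b-1\}$ of $b$ consecutive positions. Its
\emph{assignments} are $z_{i-1},\ldots,z_{i+b-1}$, and a function \emph{vanishes}
on~$W$ if it is~0 on all of them. We prove the following claim by induction on the
topological order:
\begin{quote}
If a gate $g$ of epoch~$e$ is true on~$x$, then $\psi_g$ vanishes on no window
$W\subseteq Z_e$.
\end{quote}
For the output gate, this contradicts condition~(iii) of
Definition~\ref{def:annot}.

For inputs and constants, the claim follows from~(i), as a window has at least two
assignments. For the other gates, note that the inputs of~$g$ lie in epochs
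$e'\leq e$, so the induction hypothesis applies to all windows of~$Z_e$. If
$g=g_1\lor g_2$, then some $g_\iota$ is true on~$x$, and the claim follows from
$\psi_{g_\iota}\leq\psi_g$.

Now let $g=g_1\land g_2$, so that both $g_1$ and $g_2$ are true on~$x$. Suppose that
$\psi_g$ vanishes on a window $W\subseteq Z_e$. Let $W^-$ and $W^+$ be the translates
of~$W$ by $-b$ and~$+b$. Call a set of positions \emph{occupied} if it contains
some~$j$ with $v_j\in A_g$. We show that one of $W^-,W,W^+$ is contained in~$Z_e$ and
unoccupied.
\begin{itemize}
\item Suppose that all three are contained in~$Z_e$. If all were occupied, we would
get three positions, the outer two at distance between $b+1$ and $3b-1$. This
contradicts~(a).
\item Suppose that $W^-\not\subseteq Z_e$. Then $W$ and $W^+$ both lie in the first
segment of~$Z_e$, which is assigned to~$e$. By~(b), they are not both occupied. The
case $W^+\not\subseteq Z_e$ is symmetric.
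\end{itemize}
Let $W'$ be the resulting window. As it is unoccupied, each of $\psi_g$,
$\psi_{g_1}$, $\psi_{g_2}$ is constant on its assignments. As $W'$ shares an
assignment with~$W$, the function $\psi_g$ vanishes on~$W'$. By~(ii), so does
$\psi_{g_1}$ or $\psi_{g_2}$, which contradicts the induction hypothesis.
\end{proof}

It only remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
Let $L=\lceil3\log n\rceil+1$ and $\mu=(cL^2)^4=O(\log^8n)$. If
$k<6\mu^22^{500}$, then $mk\leq nk^2=O(n\log^{32}n)$. It then suffices to take
$\lfloor n/2\rfloor$ elements, each with an $A$-fact and a $B$-fact, since the
provenance depends on all of these facts.

Otherwise, let $b\geq500$ be the largest integer with $6\mu^22^b\leq k$. Let $a$ be
the largest integer of~$[b]$ with $2^a\leq2m/n$, and let $r=\lfloor n/k\rfloor$. The
blow-up $\calD_{a,b,r}^\mu$ is again the system of a graph, and we take the
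corresponding instance from Example~\ref{exa:graph}. It has $r\mu2^b\leq n$
elements. Its connected components have at most $\mu2^b\leq k$ elements, which
bounds the treewidth. Its number of facts is at most
\[2r\mu^22^{a+b}+2r\mu2^b\ \leq\ 3r\mu^22^{a+b}\ \leq\ 2^an/2\ \leq\ m .\]

A monotone provenance circuit of size~$S$ gives a binary circuit with at most $S$
gates for $\unsat(\calD_{a,b,r}^\mu)$. If $S>2^L$, we are done, as
$2^L\geq n^3\geq mk$. Otherwise, Theorem~\ref{thm:annot} with $p=4$ and
Proposition~\ref{prp:reach} give $S>r2^{a+2b}/b^6$. We have $r\geq n/(2k)$ and
$2^b\geq k/(12\mu^2)$. Since $m/n\leq k$, we also have
$2^a\geq\min(m/n,2^b)\geq m/(12\mu^2n)$. Hence
$S=\Omega(mk/(\mu^6b^6))=\Omega(mk/\log^{54}n)$.
\end{proof}

\paragraph{Connectivity and shortest paths.}
We can restate the case $k=n$ in terms of graphs. A \emph{$(\min,+)$ circuit} has
edge weights and nonnegative constants as inputs, and binary $\min$ and $+$ gates.

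\begin{corollary}
\label{cor:stconn}
For all $2\leq n\leq m\leq n^2$, there is an undirected graph $G$ with at most $n+2$
vertices, including $s$ and~$t$, and at most $m$ edges, such that both of the
following need size $\Omega(nm/\log^{54}n)$:
\begin{compactenum}[(i)]
\item monotone circuits deciding if a given subgraph of~$G$ connects $s$ to~$t$;
\item $(\min,+)$ circuits computing the $s$--$t$ distance in~$G$ for all nonnegative
edge weights.
\end{compactenum}
In particular, on the complete graph with $n$ vertices, directed or undirected,
both need size $\Omega(n^3/\log^{54}n)$.
\end{corollary}

\begin{proof}
For~(i), apply Theorem~\ref{thm:reach} with $k=n$, and read $A$-facts and $B$-facts
as edges to new vertices $s$ and~$t$. For~(ii), taking limits shows that the circuit
is also correct for weights in $[0,\infty]$. The map sending finite numbers to~1
and $\infty$ to~0 turns $\min$ into~$\lor$ and $+$ into~$\land$, so it yields a circuit
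as in~(i). For the last claim, take $m=n^2$, set the missing edges to~0 (resp.,
to~$\infty$), and identify opposite arcs in the directed case.
\end{proof}

The same standard argument transfers Theorem~\ref{thm:reach} to provenance circuits
over positive semirings, see~\cite{fkr}.

\section{Monadic Datalog on Paths}
\label{sec:paths}

We now fix the treewidth to~1 and let the program vary. A \emph{path instance} is a
directed path of binary $\Next$-facts, together with unary $\Col$-facts and
$\Bit$-facts.

\begin{theorem}
\label{thm:paths}
For every $\epsilon>0$, there are arbitrarily large path instances~$I$, each with a
negation-free monadic Datalog program~$P$ of body size~8 and size
$|P|\leq|I|^\epsilon$, such that every monotone provenance circuit of~$P$ on~$I$ has
size at least $|I|^{2-\epsilon}$.
\end{theorem}

Taking $\epsilon$ small enough, this rules out any upper bound of the form
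$O(|P|^{\alpha}|I|^{2-\delta})$ with constants $\alpha$ and $\delta>0$.

The hard programs evaluate Horn formulas laid out along a strip. Let $\calW_{q,K}$
be the following system on $[q]\times[K]$, where we call $\{i\}\times[K]$ the $i$-th
\emph{column}. It contains all negative unit clauses. It also contains all definite
Horn clauses with at most two unknowns in the body, each in the column of the head
or in an adjacent column. We will show that an annotated circuit for this system
must go through the columns in many different orders.

\paragraph{Nested orders.}
Let $q=d^h$ with $d\geq2$. The only \emph{nested order} of a single column is that
column. To form a nested order of $d^{j+1}$ consecutive columns, we cut them into
$d$ \emph{blocks} of $d^j$ consecutive columns, take a nested order of each block,
and concatenate these in any order. The next lemma iterates a greedy argument of
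Kleitman and Kwiatkowski~\cite{kk} (see also~\cite{ev}).

\begin{lemma}
\label{lem:super}
A word containing all nested orders of $[d^h]$ as subsequences has length at least
$(d^2/2)^h$.
\end{lemma}

\begin{proof}
We use induction on~$h$, the case $h=0$ being clear. For each of the $d$ top-level
blocks, scan the word from the left, and repeatedly cut off a shortest factor
containing all nested orders of this block. Put a \emph{marker} for the block at the
end of each factor. By induction, each factor has at least $(d^2/2)^{h-1}$ letters
of its block. It thus suffices to show that there are at least $d^2/2$ markers.

We build a nested order one block at a time, embedding it greedily in the word.
At each step, every unused block has a marker after the current position. Otherwise,
one of its nested orders would not embed in the remaining suffix. Choose the unused
block whose next marker comes last. By minimality of the factor ending at this
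marker, the block has a nested order whose greedy embedding ends at the marker or
later. We append this order. A step with $u$ unused blocks thus passes at least $u$
markers, so there are at least $d+(d-1)+\cdots+1\geq d^2/2$ markers.
\end{proof}

\begin{proposition}
\label{prp:strip}
Let $q=d^h$, $\kappa=d+1$, and $K=\kappa+\kappa^2+hd\kappa$. If all supports of an
annotated circuit for $\calW_{q,K}$ have size at most~$d$, then
$\sum_g|A_g|\geq q^2/2^h$.
\end{proposition}

\begin{proof}
Go through the gates in topological order, and write down for each gate the
columns that meet its support. This gives a word of length at most $\sum_g|A_g|$.
By Lemma~\ref{lem:super}, it suffices to show that this word contains every nested
order $\pi=(\pi_1,\ldots,\pi_q)$ as a subsequence.

\medskip\noindent\emph{A formula for $\pi$.}
For $1\leq t<q$, let $J_t$ be the interval of columns with endpoints $\pi_t$ and
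$\pi_{t+1}$. Each block of more than one column (including $[q]$) is the smallest
block containing $J_t$ for exactly $d-1$ values of~$t$. Each column lies in $h$ such
blocks, and hence in at most $hd$ intervals. Coloring the intervals greedily from
left to right, we get colors $\tau_t\in[hd]$ such that intersecting intervals have
different colors.

Name the unknowns of column~$i$ as $e(i,a)$, $f(i,a,j)$, and $u(i,\tau,a)$, where
$a,j\in[\kappa]$ and $\tau\in[hd]$. For $0\leq t\leq q$ and $a\in[\kappa]$, we define
a \emph{strand} $(t,a)$, which is a set of unknowns made of a \emph{chain} and a
\emph{link}, together with some clauses.
\begin{itemize}
\item For $t=0$, the chain is empty, and the link is $e(\pi_1,a)$. We assert this
unknown by a positive unit clause.
\item For $t\geq1$, the chain consists of the $f(\pi_t,a,j)$ for $j\in[\kappa]$, with
the clauses
\[f(\pi_t,a,1)\leftarrow e(\pi_t,1),\qquad
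f(\pi_t,a,j)\leftarrow f(\pi_t,a,j-1)\land e(\pi_t,j)\quad(j>1).\]
\item For $1\leq t<q$, the link lists the $u(i,\tau_t,a)$ for $i$ running from $\pi_t$
to~$\pi_{t+1}$, and ends with $e(\pi_{t+1},a)$. A clause makes each unknown of the
link follow from the previous one, and the first from $f(\pi_t,a,\kappa)$. For
$t=q$, the link is empty.
\end{itemize}
The strands are pairwise disjoint, by our choice of colors. Let $F$ consist of all
these clauses and of $\lnot f(\pi_q,1,\kappa)$. It is an unsatisfiable subset of
$\calW_{q,K}$, so the circuit accepts the input~$x$ that selects~$F$.

\medskip\noindent\emph{Routes.}
A \emph{route} of \emph{level} $t\geq0$ is a sequence $\rho=(a_t,\ldots,a_q)$
over~$[\kappa]$ with $a_q=1$. Its \emph{free chain} is the chain of $(t,a_t)$. Let
$Y_\rho$ be the set of assignments in which:
\begin{compactitem}
\item the links of the strands $(s,a_s)$ are false for $s\geq t$;
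\item $f(\pi_s,a_s,j)$ is false for $s>t$ and $j\geq a_{s-1}$;
\item the free chain has arbitrary values, and all remaining unknowns are true.
\end{compactitem}
If $t\geq1$, then each clause of~$F$ is satisfied by some member of~$Y_\rho$. Indeed,
if its head is in the free chain, we set this chain to true. For the other clauses,
we set the free chain to false. Then $f(\pi_q,1,\kappa)$ is false, and each false
unknown outside the free chain has a false unknown in the body of its clause.

\medskip\noindent\emph{Descending in the circuit.}
We maintain a gate~$g$ that is true on~$x$, and a route~$\rho$ such that $\psi_g$
is~0 on all of~$Y_\rho$. We start with the output gate and the route of level~$q$.

Suppose that $g$ has inputs $g_1,g_2$, and that $\rho$ has level~$t$. If $A_g$ meets
the free chain, then $t\geq1$ and $A_g$ meets column~$\pi_t$. In this case, as
$|A_g|<\kappa$, some strand $(t-1,a)$ is disjoint from~$A_g$, and we \emph{extend} the
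route by prepending~$a$. Every assignment of the new route agrees with some
assignment of the old route outside this strand. Hence $\psi_g$ is still~0 on
all of~$Y_\rho$.

Whether or not we extended the route, $A_g$ is now disjoint from the free chain. So
$\psi_{g_1}$ and $\psi_{g_2}$ are constant on~$Y_\rho$. If $g$ is an AND gate, then
both inputs are true on~$x$, and one of the two constants is~0. If $g$ is an OR gate,
then both constants are~0, and one input is true on~$x$. In both cases, we can
move to an input of~$g$ and keep the invariant.

By condition~(i) of Definition~\ref{def:annot}, the descent ends at an input gate
for a clause of~$F$ that is violated by all of~$Y_\rho$. The final route must then
have level~0. Thus we extended the route $q$ times, at gates taken in strictly
decreasing topological order, whose supports met the columns $\pi_q,\ldots,\pi_1$ in
turn. So $\pi$ is a subsequence of our word.
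\end{proof}

We can now encode these systems in Datalog.

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
Fix an integer $h\geq\max(3,15/\epsilon)$, and let $d$ tend to infinity. Take $q$ and
$K=O(d^2)$ as in Proposition~\ref{prp:strip}, and let $p=2h$, $L=\lceil2\log q\rceil$,
and $\mu=(cL^2)^p$. For large~$d$ we have $\mu qK\leq2^L$.

We claim that every binary circuit for $\unsat(\calW_{q,K}^\mu)$ has
$S\geq q^2/2^h$ gates. We may assume that $S\leq q^2=d^p$. Theorem~\ref{thm:annot} then
gives an annotated circuit with $\sum_g|A_g|^p\leq S$. Its supports have size at
most~$d$, and $\sum_g|A_g|\leq S$, so the claim follows from
Proposition~\ref{prp:strip}. Up to renaming, $\calW_{q,K}^\mu$ is a subsystem of
$\calW_{q,K'}$ with $K'=K\mu$. Hence the same bound holds for $\unsat(\calW_{q,K'})$.

We locate each clause of $\calW_{q,K'}$ in the column of its head or of its only
unknown. Up to translation of the columns, there are $M=O(K'^3)$ \emph{shapes} of
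clauses, which we number $0,\ldots,M-1$. Let $I$ be a $\Next$-path made of $q$ groups
of $M$ elements, with $\Col$ on the first element of each group and $\Bit$ on all
elements. The $\Bit$-fact at offset~$j$ in group~$i$ stands for the clause of shape~$j$
in column~$i$, if this clause exists.

The program~$P$ has unary predicates $X_j$ for $0\leq j\leq M$, and $H_{\alpha,j}$ for
$\alpha\in[K']$ and $|j|\leq M$. On the first element of group~$i$, the predicate
$H_{\alpha,0}$ will mean that $(i,\alpha)$ is derivable. We move information along the
path with the rule $X_0(x)\leftarrow\Bit(x)$ and, for $0\leq j<M$, the rules
\begin{align*}
X_{j+1}(x)&\leftarrow\Next(x,y),X_j(y),\\
H_{\alpha,j+1}(x)&\leftarrow\Next(x,y),H_{\alpha,j}(y),\\
H_{\alpha,-j-1}(x)&\leftarrow\Next(y,x),H_{\alpha,-j}(y).
\end{align*}
If shape~$j$ is $(i,\alpha)\leftarrow(i+\delta_1,\beta_1)\land(i+\delta_2,\beta_2)$,
we add the rule
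\[H_{\alpha,0}(x)\leftarrow\Col(x),X_j(x),H_{\beta_1,\delta_1M}(x),H_{\beta_2,\delta_2M}(x),\]
and we do likewise for shorter bodies. If shape~$j$ is $\lnot(i,\alpha)$, we add
$\Goal()\leftarrow\Col(x),X_j(x),H_{\alpha,0}(x)$. The body size is~8.

Fix the $\Next$-facts and $\Col$-facts to~1, and the $\Bit$-facts that stand for no
clause to~0. The program then performs unit propagation on the selected clauses, so
its provenance becomes $\unsat(\calW_{q,K'})$. For large~$d$, we have
$|P|=O(K'^4)\leq q^{9/h}$ and $q\leq|I|\leq q^{1+7/h}$. Thus $|P|\leq|I|^\epsilon$, and
$q^2/2^h\geq|I|^{2-14/h}/2^h\geq|I|^{2-\epsilon}$.
\end{proof}

\section{Translation to Circuits with Negation}
\label{sec:negation}

The programs of Theorem~\ref{thm:paths} do not use negation. Nevertheless, allowing
negation in the \emph{circuit} removes the nearly quadratic blowup.

\begin{theorem}
\label{thm:negation}
Every stratified cycluit of size $N\geq2$ and treewidth at most $w\geq1$ is
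equivalent to a circuit with AND, OR, and NOT gates of size $O(Nw\log^3N)$.
\end{theorem}

The proof lays out the cycluit on the tape of a Turing machine, and evaluates it
while crossing each wire a bounded number of times. We start with the layout. Given
a linear order on the gates, the \emph{length} of a wire is the difference between
the ranks of its two ends.

\begin{lemma}
\label{lem:layout}
A cycluit as in Theorem~\ref{thm:negation} is equivalent to a stratified cycluit with
$O(N)$ gates, with fan-in and fan-out at most~2, whose gates can be ordered so that
the wires have total length $O(Nw\log N)$.
\end{lemma}

\begin{proof}
We may assume that every gate has an incident wire. A graph with at most $N$
vertices and treewidth at most~$w$ has a path decomposition of width
$O(w\log N)$~\cite{ks}. Assign each wire to a bag containing its ends, and number the
wires following the order of the bags. The \emph{span} of a gate is the smallest
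interval containing the numbers of its wires. If $j$ is in the span of~$g$, then $g$
is in the bag of wire~$j$. The spans thus have total size $O(Nw\log N)$.

We replace each gate~$g$ by two chains, each following the order of the wires. The
first chain has one gate of the type of~$g$ for each incoming wire. This gate reads
the wire and the previous gate of the chain, if any. If $g$ has no incoming wire, the
first chain is just~$g$. The last gate of the first chain stands for~$g$, and feeds
the second chain. The second chain has one unary OR gate for each outgoing wire,
which feeds this wire and the next gate of the chain. These changes preserve the
computed function, and put no NOT gate on a cycle.

Place each new gate at the number of its wire, and each gate without incoming wires
at the start of its span. Each number receives at most three gates. The original
wires now have bounded length, and the new wires for~$g$ have total length linear in
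the size of its span.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:negation}]
We may assume that $w\leq N$. Apply Lemma~\ref{lem:layout}, and discard the gates that
have no path to the output. We evaluate the result with a depth-first variant of the
propagation algorithm of~\cite{abms}.

An \emph{outer} depth-first search starts at the output and follows wires backwards.
When it finishes a gate~$g$, we say that $g$ \emph{fires} if it is a true input, an
AND gate without inputs, or a NOT gate whose input is unmarked. In that case, we
mark~$g$ and run an \emph{inner} depth-first search forwards from~$g$, before resuming
the outer search. Each gate counts the incoming wires that inner searches have
traversed. When an inner search reaches an unmarked OR gate, or an AND gate whose
count has just reached its fan-in, it marks this gate and continues from it.
Otherwise it backtracks. Each gate is marked at most once, so each wire is crossed
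$O(1)$ times overall.

To prove correctness, consider the moment when the outer search finishes a NOT
gate~$g$. There is a path of wires from~$g$ to every other gate on the search stack.
As $g$ is on no cycle, none of these gates has a path to~$g$. Hence all gates
\emph{upstream} of~$g$, i.e., having a nonempty path to~$g$, are already finished. By
induction on the finishing order, the upstream NOT gates have fired iff they are
true. The marked upstream gates therefore form the least set that contains the true
upstream inputs and NOT gates and is closed under the rules for AND and OR. This is
the set of true upstream gates, so $g$ fires iff it is true. At the end, the same
argument shows that the output is marked iff it is true.

A fixed multitape Turing machine can run this algorithm. Its tape lists the gates in
order, with a record of $O(\log N)$ bits per gate. The record holds the rank, type,
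and neighbors of the gate, and its value if it is an input. It also holds $O(1)$ bits
for the mark, the count, and the state and return wire of each search. Crossing a
wire of length~$\lambda$ takes $O(\lambda\log N)$ steps, so the running time is
$T=O(Nw\log^2N)$. By the theorem of Pippenger and Fischer~\cite{pf}, $T$ steps of a
fixed multitape machine on inputs of a given length at most~$T$ can be simulated by a
Boolean circuit of size $O(T\log T)$. We conclude by hardwiring everything except
the values of the input gates.
\end{proof}

\begin{corollary}
\label{cor:cfg}
There is a function~$f$ such that every CFG-Datalog program~$P$ of body size~$\kp$
has, on every instance~$I$ of treewidth~$k$, a provenance circuit with negation of
size $O(f(\kp,k)\cdot|P|^2\cdot|I|\cdot\log^3(|P||I|))$.
\end{corollary}

\begin{proof}
Up to factors depending only on $\kp$ and~$k$, the construction
of~\cite[Sections~7 and~8]{abms} gives a stratified provenance cycluit of size
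$O(|P||I|)$. It has $O(|P|)$ gates for each node of a tree encoding of~$I$, and wires
only between gates of equal or adjacent nodes. Its treewidth is thus $O(|P|)$, and we
apply Theorem~\ref{thm:negation}.
\end{proof}

\section{Proof of the Annotation Theorem}
\label{sec:proof}

We finally prove Theorem~\ref{thm:annot}. The proof follows Razborov's method of
approximations~\cite{razborov}, with the robust sunflowers of
Rossman~\cite{rossman}. Turning a monotone circuit into a refutation is the principle
of the lifting theorem of Garg, G\"o\"os, Kamath, and Sokolov~\cite{ggks}, and sunflower
proofs of such theorems appear in~\cite{lmmpz,drv}. These works bound the width of a
refutation of one unsatisfiable formula. We need instead one annotation that serves
all unsatisfiable subsystems, with a bound on the moments of its support sizes.

We use the following estimate, due to Rao~\cite{rao} and Tao, building on Alweiss,
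Lovett, Wu, and Zhang~\cite{alwz}. A family of $j$-element sets is \emph{$r$-spread}
if every nonempty set~$T$ is contained in at most $r^{j-|T|}$ of its members.

\begin{lemma}[{\cite[Theorem~3]{bcw}, with $\delta=1/2$}]
\label{lem:spread}
There is an integer constant $B\geq1$ with the following property. Let $j\geq2$,
$0<\eta\leq1/2$, and $r\geq2B\log(j/\eta)$. Let $\calF$ be an $r$-spread family of at
least $r^j$ subsets of size~$j$ of a finite set~$X$. Then a uniformly random subset
of~$X$ contains a member of~$\calF$ with probability greater than $1-\eta$.
\end{lemma}

Set $c=160B$, $r=10BL^2$, and $\eta=2^{-4L^2}$. Then $\mu\geq(16r)^p$, and
$r\geq2B\log(2L/\eta)$. Let $U=V\times[\mu]$, and fix a binary circuit with
$S\leq2^L$ gates for $\unsat(\calH^\mu)$.

For an assignment $y\in\{0,1\}^U$ and a gate~$g$, let $g[y]$ be the value of~$g$ on
the input that selects all constraints satisfied by~$y$. For the output gate, $g[y]$
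is always~0. A \emph{term} is an assignment to at most $2L$ unknowns of~$U$, and its
\emph{width} is the number of these unknowns. We say that $y$ \emph{satisfies} a term
if it extends it. There are at most $(2|U|+1)^{2L}\leq2^{3L^2}$ terms. The
\emph{measure} of a subset of $\{0,1\}^U$ is its probability under the uniform
distribution.

\paragraph{Forcing terms.}
Start with $Y=\{0,1\}^U$. As long as there are a gate~$g$ and a term~$T$ such that the
set
\[Y(g,T)=\{y\in Y\mid y\text{ satisfies }T\text{ and }g[y]=0\}\]
is nonempty and has measure at most~$\eta$, remove this set from~$Y$. Each pair
$(g,T)$ is used at most once. The total measure removed is therefore at most
$2^{L+3L^2}\eta<2^{-2L}$.

With respect to the final set~$Y$, we say that $T$ \emph{forces}~$g$ if $Y(g,T)$ is
empty. By construction, this holds as soon as $Y(g,T)$ has measure at most~$\eta$.
Every term is satisfied by a set of measure at least $2^{-2L}$, hence by some member
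of~$Y$. Thus no term forces the output. A term is \emph{minimal for~$g$} if it
forces~$g$ and none of its proper subterms does.

\begin{lemma}
\label{lem:few}
For $1\leq j\leq2L$, each gate has fewer than $(2r)^j$ minimal terms of width~$j$.
\end{lemma}

\begin{proof}
Suppose that $g$ has at least $(2r)^j$ such terms. By averaging, some assignment~$z$
satisfies at least $r^j$ of them. These are determined by their domains, which form a
family~$\calF$ of at least $r^j$ sets of size~$j$.

Let $K$ be inclusion-maximal among the sets of size less than~$j$ that are contained
in at least $r^{j-|K|}$ members of~$\calF$. It exists because the empty set
qualifies. The family $\calF'=\{F\setminus K\mid K\subseteq F\in\calF\}$ has at least
$r^{j-|K|}$ members, each of size $j-|K|$, and it is $r$-spread by maximality of~$K$.

For a uniformly random~$y$, the unknowns outside~$K$ on which $y$ agrees with~$z$ form
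a uniformly random subset of $U\setminus K$. The probability that this subset
contains no member of~$\calF'$ is at most~$\eta$. This follows from
Lemma~\ref{lem:spread} if $j-|K|\geq2$, and from $2^{-r}\leq\eta$ if $j-|K|=1$.

Let $T_0$ be the restriction of~$z$ to~$K$. A member of $Y(g,T_0)$ agrees with~$z$
on~$K$, and satisfies no term that forces~$g$. So it agrees with~$z$ on no member
of~$\calF'$. Hence $Y(g,T_0)$ has measure at most~$\eta$, and $T_0$ forces~$g$. But
$T_0$ is a proper subterm of a minimal term for~$g$, a contradiction.
\end{proof}

\paragraph{Choosing one copy of each unknown.}
Draw $\theta(v)\in[\mu]$ uniformly and independently for each $v\in V$. A term or
constraint \emph{survives} if all of its unknowns have the form $(v,\theta(v))$. We
then regard it as a term or constraint on~$V$. A term of width~$j$ survives with
probability at most~$\mu^{-j}$.

Let $\psi_g$ be the disjunction of the surviving minimal terms for~$g$, and let $A_g$
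be the resulting supports. Let $X_g$ be the sum of the widths of these terms, and write
$\|X\|_p=(\mathbb{E}X^p)^{1/p}$. The triangle inequality and Lemma~\ref{lem:few} give
\[
\|X_g\|_p\ \leq\ \sum_{j\geq1}j\,(2r)^j\mu^{-j/p}\ \leq\ \sum_{j\geq1}j\,8^{-j}\ =\ \frac{8}{49}.
\]
Now $|A_g|$ is at most the sum of $X_{g'}$ over $g$ and its inputs, so
$\mathbb{E}|A_g|^p\leq(24/49)^p<1/2$. By Markov's inequality, we have
$\sum_g|A_g|^p\leq S$ with probability greater than~$1/2$. Further, the probability
that some gate has a surviving minimal term of width greater than~$L$ is at most
$2^L\sum_{j>L}8^{-j}<1/2$. We can thus fix~$\theta$ so that $\sum_g|A_g|^p\leq S$ and
all surviving minimal terms have width at most~$L$.

\paragraph{Checking the annotation.}
Replace the inputs for constraints that do not survive by the constant~0, keeping all
the functions~$\psi_g$. The surviving constraints form a copy of~$\calH$, so the new
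circuit computes $\unsat(\calH)$. Every surviving term that forces~$g$ has a subterm
that is minimal for~$g$, and this subterm survives too. Hence, \emph{if
$z\in\{0,1\}^V$ satisfies a surviving term that forces~$g$, then $\psi_g(z)=1$.} We use
this to check the three conditions of Definition~\ref{def:annot}.

\begin{enumerate}[(i)]
\item Let $g$ be an input for a surviving constraint~$\gamma$, and let $z$
satisfy~$\gamma$. The restriction of~$z$ to the unknowns of~$\gamma$ is a surviving term
that forces~$g$, so $\psi_g(z)=1$. A constant~1 is forced by the empty term.
\item If $g=g_1\lor g_2$, then every term that forces $g_1$ or $g_2$ also forces~$g$. If
$g=g_1\land g_2$ and $\psi_{g_1}(z)=\psi_{g_2}(z)=1$, then $z$ satisfies surviving
minimal terms $T_1$ for~$g_1$ and $T_2$ for~$g_2$. Their union has width at most~$2L$,
so it is a term. It survives, forces~$g$, and is satisfied by~$z$. Hence
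$\psi_g(z)=1$.
\item No term forces the output, so its annotation is the empty disjunction.
\end{enumerate}
This proves Theorem~\ref{thm:annot}. \qed

\section{Conclusion}

We have shown that monotone provenance needs cycles to be compact. For
reachability, removing them can cost a factor equal to the treewidth, up to a factor
polylogarithmic in the number of elements. For monadic Datalog with a small but
varying program, it can cost a nearly quadratic blowup already on paths. When
negation is allowed, cycles can always be removed at the cost of the treewidth of the
cycluit and a polylogarithmic factor.

Some questions remain open. For reachability, our bound $mk$ and the upper bound
$\min(nm,nk^2)$ differ on sparse instances of intermediate treewidth. Our loss is also
polylogarithmic in~$n$ rather than in~$k$, so Theorem~\ref{thm:reach} gives nothing
when $k$ is fixed and $n$ grows. Last, we do not know whether the factor $|P|^2$ in
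Corollary~\ref{cor:cfg} can be lowered to~$|P|$.

\begin{thebibliography}{99}
\small

\bibitem{ahv} S.~Abiteboul, R.~Hull, and V.~Vianu. \emph{Foundations of Databases}.
Addison-Wesley, 1995.

\bibitem{as} N.~Alon and J.~H. Spencer. \emph{The Probabilistic Method}. Wiley, 4th
edition, 2016.

\bibitem{alwz} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang. Improved bounds for the
sunflower lemma. In \emph{STOC}, 2020.

\bibitem{abmsconf} A.~Amarilli, P.~Bourhis, M.~Monet, and P.~Senellart. Combined
tractability of query evaluation via tree automata and cycluits. In \emph{ICDT}, 2017.
Extended version: arXiv:1612.04203.

\bibitem{abms} A.~Amarilli, P.~Bourhis, M.~Monet, and P.~Senellart. Evaluating Datalog
via tree automata and cycluits. \emph{Theory Comput. Syst.}, 63, 2019.
arXiv:1808.04663.

\bibitem{abs} A.~Amarilli, P.~Bourhis, and P.~Senellart. Provenance circuits for trees
and treelike instances. In \emph{ICALP}, 2015.

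\bibitem{bcw} T.~Bell, S.~Chueluecha, and L.~Warnke. Note on sunflowers.
\emph{Discrete Math.}, 344, 2021. arXiv:2009.09327.

\bibitem{dmrt} D.~Deutch, T.~Milo, S.~Roy, and V.~Tannen. Circuits for Datalog
provenance. In \emph{ICDT}, 2014.

\bibitem{ev} M.~Engen and V.~Vatter. Containing all permutations. \emph{Amer. Math.
Monthly}, 128, 2021. arXiv:1810.08252.

\bibitem{eppstein} D.~Eppstein. Lower bounds for non-adaptive shortest path
relaxation. In \emph{WADS}, 2023.

\bibitem{fkr} A.~Z. Fan, P.~Koutris, and S.~Roy. Circuits and formulas for Datalog over
semirings. arXiv:2504.08914, 2025.

\bibitem{ggks} A.~Garg, M.~G\"o\"os, P.~Kamath, and D.~Sokolov. Monotone circuit lower
bounds from resolution. In \emph{STOC}, 2018.

\bibitem{heath} D.~Heath. Parallel RAM from cyclic circuits. arXiv:2309.05133, 2023.

\bibitem{jukna} S.~Jukna. Lower bounds for tropical circuits and dynamic programs.
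\emph{Theory Comput. Syst.}, 57, 2015.

\bibitem{js} S.~Jukna and G.~Schnitger. On the optimality of Bellman--Ford--Moore
shortest path algorithm. \emph{Theor. Comput. Sci.}, 628, 2016.

\bibitem{kw} M.~Karchmer and A.~Wigderson. Monotone circuits for connectivity require
super-logarithmic depth. \emph{SIAM J. Discrete Math.}, 3, 1990.

\bibitem{kk} D.~J. Kleitman and D.~J. Kwiatkowski. A lower bound on the length of a
sequence containing all permutations as subsequences. \emph{J. Combin. Theory Ser.~A},
21, 1976.

\bibitem{ks} E.~Korach and N.~Solel. Tree-width, path-width, and cutwidth.
\emph{Discrete Appl. Math.}, 43, 1993.

\bibitem{lmmpz} S.~Lovett, R.~Meka, I.~Mertz, T.~Pitassi, and J.~Zhang. Lifting with
sunflowers. In \emph{ITCS}, 2022.

\bibitem{mg} K.~Mehlhorn and Z.~Galil. Monotone switching circuits and Boolean matrix
product. \emph{Computing}, 16, 1976.

\bibitem{paterson} M.~S. Paterson. Complexity of monotone networks for Boolean matrix
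product. \emph{Theor. Comput. Sci.}, 1, 1975.

\bibitem{pf} N.~Pippenger and M.~J. Fischer. Relations among complexity measures.
\emph{J. ACM}, 26, 1979.

\bibitem{rao} A.~Rao. Coding for sunflowers. \emph{Discrete Analysis}, 2020.

\bibitem{rm} R.~Raz and P.~McKenzie. Separation of the monotone NC hierarchy.
\emph{Combinatorica}, 19, 1999.

\bibitem{razborov} A.~A. Razborov. Lower bounds on the monotone complexity of some
Boolean functions. \emph{Dokl. Akad. Nauk SSSR}, 281, 1985.

\bibitem{drv} S.~F. de~Rezende and M.~Vinyals. Lifting with colourful sunflowers. In
\emph{CCC}, 2025.

\bibitem{rb} M.~D. Riedel and J.~Bruck. Cyclic Boolean circuits. \emph{Discrete Appl.
Math.}, 160, 2012.

\bibitem{rivest} R.~L. Rivest. The necessity of feedback in minimal monotone
combinational circuits. \emph{IEEE Trans. Comput.}, 26, 1977.

\bibitem{rossman} B.~Rossman. The monotone complexity of $k$-clique on random graphs.
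\emph{SIAM J. Comput.}, 43, 2014.

\bibitem{tarjan} R.~E. Tarjan. Fast algorithms for solving path problems.
\emph{J. ACM}, 28, 1981.

\end{thebibliography}

\end{document}
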